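# A Dichotomy for Incremental Inference in Guarded DeepDive Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base is built by repeatedly editing the data and weights of a probabilistic program, and one weight edit can alter most of its factors. We ask which DeepDive programs can absorb such edits in time polylogarithmic in n/ε, where n is the database size and ε is the error. Within two syntactic classes of programs, the answer is the absence of an *inversion*.

For inversion-free *guarded* programs with bounded weights, we maintain all marginals and the log-partition function under tuple updates in deterministic worst-case polylogarithmic time, under any mixture of DeepDive's three semantics. For inversion-free *fully guarded* programs, the same bound covers a change to a tied weight, however many factors share it.

Conversely, assume the OMv conjecture. For a program of linear and ratio rules with an inversion, maintaining the log-partition function to inverse-polynomial error under tuple and weight updates takes time $n^{1/2-o(1)}$ per operation. Self-joins, overlapping bodies and recursion are allowed. Atoms may not contain constants or repeated variables, and the weight of a nonlinear rule may depend only on its head variables.

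## 1. Introduction

Shin et al. [1] showed that knowledge base construction is a loop in which both the data and the program keep changing. Their system, DeepDive, turns weighted rules into a factor graph and estimates its marginals. View maintenance makes the first step incremental. For the second step they store either samples or a sparse approximate graph, and choose between the two with rules derived from experiments. Neither method has a bound on the time needed to restore a given accuracy after an edit.

Two features of their language make such a bound difficult. Under the *ratio semantics*, a factor depends on the logarithm of a count, so it can read the whole database. With *weight tying*, a single edit can change Ω(n) factors. The old and new distributions may then overlap in only an $e^{-\Omega(n)}$ fraction of their mass, and even visiting the changed factors takes linear time.

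We show that neither feature prevents fast maintenance, and we identify what does. Throughout, the program is fixed, weights are bounded, and rules follow the conventions of Section 2.1.

**Changes to the Data.** A guarded program without inversions arranges its counts in a tree of sums and products. The exact distribution of these counts has polynomial size. We replace it by polylogarithmically many values of its Laplace transform. Their logarithms add over the children of a node, so an update amounts to adjusting SUM aggregates along one path.

**Changes to the Weights.** For fully guarded programs without inversions, we prove that these aggregates are close to piecewise polynomials in the tied weights, with polylogarithmic degree and number of pieces. We can therefore materialize them for all weight values at once. When each rule has a single weight, this also gives weights whose log-likelihood is within ε of the global maximum, in polylogarithmic time after each edit.

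**Hardness.** Under OMv, every inversion among linear and ratio rules rules out polylogarithmic maintenance of the log-partition function at inverse-polynomial error. This can happen even when every rule's counts are maintainable in constant time, so incremental inference can be strictly harder than incremental grounding.

**Outline.** Section 2 defines the programs. Section 3 states the results and describes the data structure. Section 4 lists the cases that remain open. All proofs are in Appendix A.

### Related Work

**DeepDive and Gibbs Sampling.** Shin et al. [1] bound the mixing time of voting programs and note that they have no dichotomy. De Sa et al. [2] prove polynomial mixing for hierarchical templates. Those bounds concern inference from scratch. Our algorithm does not depend on mixing.

**Dynamic Graphical Models.** Exact marginals can be updated in logarithmic time per changed factor on trees and graphs of small width [3, 4]. Dynamic samplers handle bounded-degree models with weak interactions [5, 6]. These methods pay for each changed factor. We know of no earlier polylogarithmic bound for ratio factors or for their tied weights.

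**Queries under Updates.** Berkholz, Keppeler and Schweikardt [7] prove dichotomies for maintaining conjunctive queries. The closest work to ours is that of Berkholz and Merz [8], who maintain the probabilities of safe unions of conjunctive queries over independent tuples; see also [9]. In our setting the rules themselves correlate the tuples.

**Borrowed Techniques.** Inversions are due to Dalvi and Suciu [10], and the tree in Section 3.2 adapts [11, 12]. Exact distributions of counts are propagated in [13, 14]. Approximation by exponential sums is classical [15]. Our lower bound encodes a matrix as in [7] and isolates one pattern from a linear combination, in the spirit of [16].

## 2. DeepDive Programs

### 2.1 Definitions and Semantics

A rule $r$ has the form

$$q(\bar y)\ \text{:-}\ \mathit{body}(\bar z),\qquad \text{weight}=w_r(\bar x),$$

with a nonempty conjunctive body and $\bar x,\bar y\subseteq\bar z$. As in [1], it has one of three semantics:

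| Semantics | $g_r(N)$ | Key of the rule |
|---|---|---|
| Linear | $N$ | $\bar z$ |
| Ratio | $\ln(1+N)$ | $\bar y$ |
| Logical | $\mathbf 1[N>0]$ | $\bar y$ |

The head and body atoms are *tuple atoms*. We also regard $w_r(\bar x)$ as an atom, with a symbol private to $r$. The weight is *scalar* if $\bar x$ is empty.

We make two standing assumptions. No atom contains a constant or repeats a variable. In a ratio or logical rule, $\bar x\subseteq\bar y$. Relation symbols may recur anywhere in the program.

A database stores finitely many tuples. Each is either true evidence or a query tuple $\tau$ with prior odds $\lambda_\tau>0$. Tuples that are not stored are false. The database also stores weight entries $w_r(\bar a)$, which are zero by default. A *world* $I$ consists of the evidence and a subset of the query tuples. We write $\lambda(I)$ for the product of the odds of that subset.

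A *grounding* assigns constants to $\bar z$. A *factor* is a rule together with an assignment $\sigma$ to its key. Let $N_{r,\sigma}(I)$ count the groundings that extend $\sigma$ and whose bodies hold in $I$. The energy and the distribution are

$$W(I)=\sum_{r,\sigma}\pm\, w_r(\sigma\bar x)\,g_r(N_{r,\sigma}(I)),\qquad \Pr[I]=\frac{\lambda(I)e^{W(I)}}{Z},$$

where the sign is $+$ exactly when the head $q(\sigma\bar y)$ is in $I$. This is the distribution of [1]. We have only split each linear factor into its groundings.

### 2.2 Guards and Inversions

**Definition 2.1.** A rule is *guarded* if some tuple atom contains the whole key, and every body atom contains either all key variables or only key variables. It is *fully guarded* if every tuple atom contains the whole key. A program has either property if all its rules do.

Thus a linear rule is guarded when one atom contains all its variables. Fully guarded rules are hierarchical in the sense of [1, Appendix A]. For our ratio and logical rules with at most one head variable, the two notions coincide.

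**Definition 2.2.** A *pair* $(r,x,y)$ consists of a rule and two distinct variables that share one of its tuple atoms. Pairs $(r,x,y)$ and $(r',x',y')$ are *linked* if a tuple atom of $r$ and a tuple atom of $r'$ have the same relation symbol and hold $(x,y)$ and $(x',y')$ in the same two positions.

Write $x\succ_r y$ if a possibly empty sequence of links leads from $(r,x,y)$ to a pair $(r',x',y')$ such that some atom of $r'$ contains $x'$ but not $y'$. This may be the weight atom. An *inversion* is a pair with $x\succ_r y$ and $y\succ_r x$.

Inversions can be found by graph search, in time polynomial in the size of the program.

**Example 2.3.** Give each of these rules a scalar weight.

```
(R1) Married(x,y) :- Mention(x,y,s)                ratio
(R2) Married(x,y) :- Home(x,y,h), Child(x,y,k)     ratio
(R3) Married(x,y) :- Married(y,x)                  linear
(R4) Reliable()   :- Married(x,y)                  ratio
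(R5) HasSpouse(x) :- Married(x,y)                  ratio
```

All five are fully guarded. Rules R1–R4 have no inversion, although R2 multiplies two random counts and R4 couples all the couples. Adding R5 creates one: it ranks the first position of `Married` above the second, and R3 exchanges the two positions.

## 3. Incremental Inference

**Problem Setting.** Fix the program and a bound $B\ge1$ on the absolute values of rule weights. All implicit constants and exponents may depend on both. We are given $\varepsilon\in(0,1/2)$ and a bound $n\ge2$ on the number of stored tuples and entries. Put $b=\lceil\log_2(n/\varepsilon)\rceil$. Database constants, odds and weights have $O(b)$ bits.

A *tuple update* inserts or deletes a tuple, or changes its odds or evidence status. A *weight update* changes one entry, and hence every factor tied to it. Switching a declared rule with a scalar weight on or off is a weight update.

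### 3.1 Main Results

**Theorem 3.1 (Upper bound).** *Let the program be guarded and inversion-free, with any mixture of the three semantics.*

*(a) For weights given at the start, a deterministic data structure supports tuple updates, reports $\ln Z$ within $\varepsilon$, and reports any requested marginal within a factor $1\pm\varepsilon$. Each operation takes $b^{O(1)}$ time in the worst case. Space and initialization time are $n\,b^{O(1)}$.*

*(b) If the program is fully guarded, the same bounds hold with weight updates as well.*

The online matrix–vector (OMv) conjecture has the following consequence [17, Theorem 2.4]. Suppose a Boolean $m\times m$ matrix $\mathbf M$ is preprocessed in polynomial time, and then $m$ pairs of Boolean vectors $(\mathbf u,\mathbf v)$ arrive online. For no $\gamma>0$ can a bounded-error algorithm report all the Boolean products $\mathbf u^\top\mathbf M\mathbf v$ in total time $O(m^{3-\gamma})$.

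**Theorem 3.2 (Lower bound).** *Assume OMv. Let the program consist of linear and ratio rules, guarded or not, and have an inversion. There is a constant $c$ such that, for every $\gamma>0$, no data structure with polynomial preprocessing maintains $\ln Z$ within $n^{-c}$ under tuple and weight updates in amortized time $O(n^{1/2-\gamma})$ per operation.*

*If all weights are scalar, this also holds when the weights are given at the start and the only operations are tuple updates and marginal queries with additive error $n^{-c}$.*

**Corollary 3.3 (Dichotomy).** *Assume OMv, and consider a program of linear and ratio rules. Each task below can be done with polynomial preprocessing and $b^{O(1)}$ time per operation if and only if the program has no inversion.*

1. *For a guarded program with scalar weights: maintaining marginals under tuple updates.*
2. *For a fully guarded program: maintaining $\ln Z$ and marginals under tuple and weight updates.*

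### 3.2 Standard Techniques: A Tree of Counts

**Lemma 3.4.** *For a guarded, inversion-free program, the possible tuples, weight entries and factors can be placed in a rooted tree of constant depth, with $O(1)$ of them at each node. The node of each is computable from its name. Each node $v$ has vectors $A_v,X_v\in\{0,\dots,M\}^d$, where $d=O(1)$ and $M=n^{O(1)}$, determined by the tuples in its subtree. Write $s$ for the truth values at $v$, and $\zeta$ for those at its strict ancestors. Then:*

1. *$A_v=\sum_c X_c$ over the children $c$ of $v$, and $X_v=P_s(A_v)$. Each coordinate of $P_s$ is a sum of $O(1)$ multilinear monomials.*
2. *A factor $f$ at $v$ has energy $\pm\theta_f\,g_f(m_f(A_v))$. Here $\theta_f$ is a weight entry at $v$ or an ancestor, and $m_f$ is zero or a multilinear monomial. For a linear rule, $m_f$ is $0$ or $1$. The sign and $m_f$ are determined by $(\zeta,s)$, and by $s$ alone if the program is fully guarded.*
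3. *A subtree without stored tuples has $X_v=0$ and energy zero.*

By item 3 we keep only $O(n)$ nodes, each with at most $n$ children. Fix $\ell=\Theta(\log n)$ with

$$\ell\ge\max\{2,\ d(1+\ln M),\ \ln(4dnM)\}.$$

Given $\zeta$, the tuples and factors in the subtree of $v$ define a model. Let $Z_v$ be its partition function and $\mathbb E_v$ its expectation. For $t\in[0,\infty)^d$, put

$$L_v(t)=\mathbb E_v e^{-t\cdot X_v},\qquad S_v=\sum_c\ln Z_c,\qquad \Pi_v(t)=\prod_cL_c(t).$$

We call $S_v$ and $\Pi_v$ the *aggregates* of $v$. Let $\bar{\mathbb E}$ draw the children independently from their own models, so that $\Pi_v(t)=\bar{\mathbb E}e^{-t\cdot A_v}$. Let $\Phi_s(A)$ be the exponential of the energy of the factors at $v$, and put $F_{s,t}(A)=\Phi_s(A)e^{-t\cdot P_s(A)}$. Summing over the values $s$ that the database allows gives

$$Z_vL_v(t)=\sum_s\lambda(s)\,e^{S_v}\,\bar{\mathbb E}F_{s,t}(A_v).\tag{1}$$

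In general $S_v$ and $\bar{\mathbb E}$ depend on $(\zeta,s)$. In a fully guarded program they do not. In all cases $n^{-O(1)}\le\Phi_s\le n^{O(1)}$.

### 3.3 New Techniques for Maintaining the Tree

#### 3.3.1 Strawman: Exact Distributions

One could store the law of each $X_v$ and combine children by convolution. These tables have polynomial size, and one update can change all their entries. A weight update at the root can invalidate every table.

#### 3.3.2 Laplace Summaries

Laplace transforms handle sums of independent counts. The next lemma lets them pass through products and ratio factors too.

Call $F:[0,\infty)^d\to\mathbb R$ *sectorial with bound $\Lambda$* if the following holds whenever any subset of its coordinates is set to zero. As a function of the remaining positive coordinates, $F$ extends holomorphically to the region $0<|z_i|<8M$, $|\arg z_i|<\pi/(2d)$, with modulus at most $\Lambda$.

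Multilinear monomials have nonnegative real part in this region, and logical factors are constant on it. Hence every $F_{s,t}$ is sectorial with bound $n^{O(1)}$, uniformly in $t$.

**Lemma 3.5 (Exponential sums).** *For every $\beta\ge\ell$ there are $\beta^{O(1)}$ points $y\in[0,4M]^d$, a set $\mathcal T$ of $\beta^{O(1)}$ frequencies in $[0,\infty)^d$, and coefficients with $\sum|a_{y,t}|\le2^{O(\beta)}$, such that*

$$\Big|F(A)-\sum_{y}\sum_{t\in\mathcal T}a_{y,t}F(y)e^{-t\cdot A}\Big|\le2^{-\beta}\Lambda$$

*for all $A\in\{0,\dots,M\}^d$ and all sectorial $F$ with bound $\Lambda$. These data are computable in time polynomial in $\beta$ and the number of bits requested.*

**Materialization Phase.** For every possible $\zeta$, a node stores a *summary*: $\ln Z_v$ and the values of $L_v$ at the frequencies its parent needs. It also stores its aggregates, as sums of logarithms.

**Inference Phase.** After an update at $v$, we recompute its summary from its aggregates using (1) and Lemma 3.5. We replace its contribution to the parent's sums and continue to the root.

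#### 3.3.3 Changing the Weights

Now let the program be fully guarded and inversion-free. At a node $v$, treat the entries at $v$ and its ancestors as a variable $\theta\in[-B,B]^k$, where $k=O(1)$. Entries below $v$ keep their stored values.

The law of a count can change almost completely when $\theta$ moves by $1/\operatorname{polylog} n$. The rules, however, read counts on a logarithmic scale, and on that scale the law is stable.

Call $G:\{0,\dots,M\}^d\to(0,\infty)$ *$K$-regular* if every unit step satisfies

$$|\ln G(z+e_i)-\ln G(z)|\le \frac{K}{1+z_i}.$$

**Lemma 3.6 (Stability).** *For a fully guarded, inversion-free program there is a constant $C$ with this property. For every node $v$, every $K\ge\ell$ and every $K$-regular $G$, the partial derivatives in $\theta$ of $\ln\bar{\mathbb E}G(A_v)$ and $\ln\mathbb E_vG(X_v)$ are at most $K^C$ in absolute value.*

The bound is relative, which matters because a ratio factor can magnify an event of probability $n^{-O(1)}$ until it dominates.

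Call a family of functions of $\theta$ *locally polynomial* if there is a constant $C$ such that, for every $\beta\ge\ell$, each function is within $2^{-\beta}$ of a polynomial of degree at most $\beta^C$ on each box of side at most $\beta^{-C}$.

**Lemma 3.7.** *For a fully guarded, inversion-free program, the functions $S_v$, $\Pi_v(t)$, $\ln Z_v$ and $L_v(t)$ are locally polynomial, uniformly over databases, nodes and frequencies.*

**Materialization Phase.** We keep each node's aggregates at $b^{O(1)}$ interpolation points $\theta$. The children's summaries are kept at those same points.

**Inference Phase.** A changed entry at $v$ leaves all tables below $v$ valid. We interpolate the aggregates of $v$ at the new value and update the path to the root.

### 3.4 Incremental Learning

Suppose some query tuples carry labels. The other query tuples are latent, so the log-likelihood of the labels need not be concave in the weights.

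**Corollary 3.8.** *Let the program be fully guarded and inversion-free, with $k$ scalar weights. After each tuple update or label change, one can find in time $b^{O(1)}$ weights whose log-likelihood is within $\varepsilon$ of its global maximum on $[-B,B]^k$.*

## 4. Conclusion

For the two classes in Corollary 3.3, and assuming OMv, inversions decide whether accurate inference can be maintained in polylogarithmic time. In the fully guarded class, changing a weight shared by the whole factor graph costs no more than the bound for changing one tuple.

The classification does not cover unguarded programs without inversions, or weight updates in inversion-free programs that are not fully guarded. For logical rules we prove only the upper bound. There a redundant atom can create a harmless inversion, as in `q() :- R(x,y), R(x,y'), R(x',y)`. The lower bound uses inverse-polynomial odds, weights and error, and says nothing about constant error. Finally, the exponents of $b$ grow with the program, and we make no claim about practical running time.

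## Appendix A. Proofs

We use two standard facts about interpolation of degree $D$ at Chebyshev points [18]. Its operator norm in the supremum norm is $O(\log D)$. For functions holomorphic and bounded by $\Lambda$ on a fixed complex neighborhood of the interval, its error is $O(\Lambda 2^{-\Omega(D)})$. In a constant number of variables we interpolate one coordinate at a time, which gives norm $(\log D)^{O(1)}$ and the same geometric convergence.

The *mass* of a polynomial is the sum of the absolute values of its coefficients.

### A.1 The Tree of Counts

**Proof of Lemma 3.4.** Without inversions, $\succ_r$ is asymmetric. Suppose distinct variables $x,y,z$ share a tuple atom and $x\succ y$. We claim that $x\succ z$ or $z\succ y$.

Follow the links witnessing $x\succ y$, carrying $z$ along by its position. If a linking atom lacks the current copy of $z$, it witnesses $x\succ z$. Otherwise we reach an atom containing the copy of $x$ but not that of $y$. It witnesses $z\succ y$ if it contains the copy of $z$, and $x\succ z$ if it does not.

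Thus $\succ$ is a strict weak order on each tuple atom. It sorts the atom's variables into a list of tie classes, highest first. By the definition of links, all atoms of one relation sort their positions in the same way.

If $y$ shares a tuple atom with $x$ and $x\not\succ y$, then every atom containing $x$ contains $y$. So the class of $x$ and the classes above it are the same in every tuple atom containing $x$. The classes of a rule therefore form a tree under an empty root class, and the variables of each tuple atom form a path from the root.

The key is the variable set of a tuple atom, so it is a path, ending at some class $\kappa_r$. The variables of the weight atom lie in the key and are closed upward, so they also form a path. Say that an atom *sits* at the last class of its path. By guardedness, each atom sits on the key path or below $\kappa_r$.

The *address* of an assignment to a path is the list of the multisets of its values, class by class. Addresses are the nodes of our tree, and the parent of an address is obtained by dropping its last multiset. Place weight entries and factors at their addresses. Place a tuple at the address given by the ordering of its relation's positions. This agrees with the address of any assignment that grounds an atom to that tuple. An address contains $O(1)$ constants, so it holds $O(1)$ objects.

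Let $\kappa$ be at or below $\kappa_r$, and let $\sigma$ assign the path to $\kappa$. Let $N_{r,\kappa,\sigma}$ count the extensions of $\sigma$ to the classes below $\kappa$ that satisfy the body atoms sitting at or below $\kappa$. Different branches share no unassigned variable, so

$$N_{r,\kappa,\sigma}=\prod_{\text{body atoms }a\text{ at }\kappa}\mathbf 1[\sigma(a)\in I]\ \prod_{\kappa'\text{ child of }\kappa}\Big(\sum_{\sigma'}N_{r,\kappa',\sigma'}\Big),$$

where $\sigma'$ extends $\sigma$ to $\kappa'$.

The coordinates of $A_v$ are the parenthesized sums for which $\sigma$ has address $v$. For a child $c$, the vector $X_c$ collects the terms of those sums for which $\sigma'$ has address $c$. Pad with zeros to a common dimension, and put $X_{\rm root}=0$. Each counted assignment is determined by $O(1)$ stored tuples, so all coordinates are $n^{O(1)}$. This proves item 1.

The count of a factor is $N_{r,\kappa_r,\sigma}$ times the indicators of the body atoms above $\kappa_r$. Its head and weight lie on the key path. A linear rule has no class below $\kappa_r$, and a fully guarded rule has no tuple atom above it. This proves item 2.

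Every class has a body atom at or below it, which gives item 3. ∎

### A.2 Exponential Sums

**Proof of Lemma 3.5.** For a scalar $a\ge0$, put $u_j=2^{-a/2^j}$ and

$$\rho_j(a)=\Pr[\operatorname{Bin}(m,u_j)\ge m/2],$$

where $m$ is chosen below. This is a polynomial in $u_j$ of degree at most $m$ and mass at most $3^m$. By Hoeffding's inequality, it is within $e^{-m/12}$ of $1$ when $a\le2^{j-1}$, and within $e^{-m/12}$ of $0$ when $a\ge2^{j+1}$.

Let $J=\lceil\log_2M\rceil$ and define

$$\chi_{-1}=\rho_{-1},\qquad \chi_j=\rho_j-\rho_{j-1}\quad(0\le j<J),\qquad \chi_J=1-\rho_{J-1}.$$

These functions are nonnegative and sum to one. Put $U_{-1}=\{0\}$ and $U_j=[2^{j-2},2^{j+1}]$ for $j\ge0$. For an integer $a\in[0,M]$ outside $U_j$, we have $\chi_j(a)\le e^{-m/12}$. Since $u_{j-1}=u_j^2$, each $\chi_j$ is a polynomial in $u_j$.

For $\mathbf j\in\{-1,\dots,J\}^d$, let $\chi_{\mathbf j}$ and $U_{\mathbf j}$ be the corresponding products. On $U_{\mathbf j}$, the coordinates with $j_i=-1$ are zero. For the others, write $A_i=-2^{j_i}\log_2u$ with $u\in[1/4,2^{-1/4}]$. This substitution maps a fixed complex neighborhood of that interval into the sector.

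Chebyshev interpolation of degree $O(\beta)$ in the variables $u$ therefore gives a polynomial $p_{\mathbf j}$ within $2^{-\beta-1}\Lambda$ of $F$ on $U_{\mathbf j}$. The Lagrange polynomials have total mass $2^{O(\beta)}$. Since $u\in[0,1]$ for all nonnegative arguments, $|p_{\mathbf j}|\le2^{O(\beta)}\Lambda$ for every $A\ge0$.

Now

$$F-\sum_{\mathbf j}\chi_{\mathbf j}p_{\mathbf j}=\sum_{\mathbf j}\chi_{\mathbf j}(F-p_{\mathbf j}).$$

The terms with $A\in U_{\mathbf j}$ total at most $2^{-\beta-1}\Lambda$ in absolute value. The others total at most $(J+2)^de^{-m/12}2^{O(\beta)}\Lambda$, which is equally small for a suitable $m=O(\beta)$.

Expand $\sum\chi_{\mathbf j}p_{\mathbf j}$. Each monomial in the variables $u$ is an exponential $e^{-t\cdot A}$ with $t\ge0$, and its coefficient is linear in the values of $F$ at the interpolation points. The number of terms, their mass and their computability are as claimed. ∎

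### A.3 Stability

**Proof of Lemma 3.6.** Extend regular functions to $\mathbb N^d$ by clipping each coordinate at $M$. A $K$-regular function has $\max G/\min G\le e^{K\ell}$. Positive combinations and translations by nonnegative vectors preserve $K$-regularity. Under products, the regularity constants add.

We use induction on the height of $v$. The exponent may grow at each level, as the depth is constant. Write $\partial$ for one partial derivative in $\theta$. At a leaf, $A_v=0$.

*Step 1: from $A_v$ to $X_v$.* We have

$$\mathbb E_vG(X_v)=\frac{\bar{\mathbb E}G_1(A_v)}{\bar{\mathbb E}G_0(A_v)},\qquad G_1=\sum_s\lambda(s)\Phi_s\cdot(G\circ P_s),\quad G_0=\sum_s\lambda(s)\Phi_s.$$

If $A_i\ge1$, incrementing $A_i$ multiplies each monomial by at most $1+1/A_i$. It then changes $\ln(G\circ P_s)$ by $O(K/A_i)$ and $\ln\Phi_s$ by $O(1/A_i)$. If $A_i=0$, the changes are at most $K\ell$ and $O(\ell)$. So $G_0$ and $G_1$ are $O(K\ell)$-regular.

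Their explicit dependence on $\theta$ contributes $O(\ell)$ to each logarithmic derivative, because $|\partial\ln\Phi_s|=O(\ell)$. Hence the claim for $A_v$ implies the claim for $X_v$. Taking $K=\ell$ also shows that

$$|\partial\ln\bar{\mathbb E}G_0(A_v)|\le\ell^{O(1)}.\tag{2}$$

*Step 2: from the children to their sum.* Write $A=\sum_cX_c$, and write $\mathbb E$ for $\bar{\mathbb E}$. At the current value of $\theta$, define

$$G_c(z)=\mathbb E\,G\Big(z+\sum_{c'\ne c}X_{c'}\Big).$$

This function, and all auxiliary functions below, are held fixed when we differentiate. By independence and the product rule,

$$\partial\,\mathbb EG(A)=\sum_c\partial\,\mathbb EG_c(X_c).\tag{3}$$

Each $G_c$ is $K$-regular, and $\mathbb EG_c(X_c)=\mathbb EG(A)$. By induction each term of (3) is at most $K^{O(1)}\mathbb EG(A)$ in absolute value. It remains to avoid a factor $n$ when we add the terms.

Let $T=100K\ell$. For each coordinate $i$, let $\mu_i\ge1$ be the least real number with

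$$\sum_c\mathbb E\min(1,X_{c,i}/\mu_i)\le T.$$

Then $\mu_i\le M$, and equality holds if $\mu_i>1$. Put $\phi(z)=\sum_i\min(1,z_i/\mu_i)$, so that $\sum_c\mathbb E\phi(X_c)\le dT$.

Fix $c$, and let $\psi(z)=\ln(G_c(z)/G_c(0))$. We claim that on $\{0,\dots,M\}^d$,

$$|\psi(z+e_i)-\psi(z)|\le\frac{2K}{z_i+\mu_i}.\tag{4}$$

For $\mu_i=1$ this follows from regularity. For $\mu_i>1$, the independent variables $\min(1,X_{c',i}/\mu_i)$ with $c'\ne c$ have total mean at least $T-1$. By the Chernoff bound, $\sum_{c'\ne c}X_{c',i}\ge\mu_i$ except with probability $e^{-T/10}$. When that inequality holds, the step changes $\ln G$ by at most $K/(z_i+\mu_i)$. The exceptional event changes either expectation by a relative amount at most

$$2e^{K\ell-T/10}\le\frac1{2M}\le\frac K{z_i+\mu_i}.$$

This proves (4). Summing (4) along a path from $0$ gives

$$|\psi(z)|\le2K\ell\,\phi(z).\tag{5}$$

*Step 3: removing the constant part of $G_c$.* Put

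$$\bar\phi=\phi+\frac1n,\qquad H_c=\bar\phi\cdot(G_c+G_c(0)),\qquad \eta=\frac{\tanh(\psi/2)}{2K\ell\,\bar\phi}.$$

Then $|\eta|\le1/2$ by (5), and

$$G_c-G_c(0)=2K\ell\,\big(H_c(1+\eta)-H_c\big).\tag{6}$$

Consider a step in direction $i$ from a point with $z_i\ge1$. It multiplies $\bar\phi$ by a factor in $[1,1+1/z_i]$. By (4) it changes $\psi$ by at most $2K\phi(z)/z_i$. It therefore changes $\eta$ by at most $1/z_i$. A step from $z_i=0$ multiplies $\bar\phi$ by at most $n+1$ and changes $\eta$ by at most $1$.

So $\bar\phi$ is $\ell$-regular and $1+\eta$ is $4$-regular. Both $H_c$ and $H_c(1+\eta)$ are then $4K$-regular. The expectation of the constant $G_c(0)$ has derivative zero, so (6) and the induction hypothesis give

$$|\partial\,\mathbb EG_c(X_c)|\le K^{O(1)}\,\mathbb EH_c(X_c).\tag{7}$$

*Step 4: adding the terms.* Call $c$ *heavy* if $\mathbb E\phi(X_c)>1/(K\ell)$, and *light* otherwise. There are at most $dTK\ell$ heavy children, so they contribute at most $K^{O(1)}\mathbb EG(A)$ to (3).

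For a light child, (5) and Jensen's inequality give $G_c(0)\le e^2\,\mathbb EG(A)$. With $Q=\sum_c\phi(X_c)$, it follows that

$$\sum_{c\text{ light}}\mathbb EH_c(X_c)\le\mathbb E[(Q+1)G(A)]+e^2(dT+1)\,\mathbb EG(A).$$

Always $Q\le dn$, and the Chernoff bound gives $\Pr[Q>2dT]\le de^{-T/3}$. Since $\max G\le e^{K\ell}\,\mathbb EG(A)$, we get $\mathbb E[QG(A)]\le(2dT+1)\,\mathbb EG(A)$.

By (7), the light children also contribute at most $K^{O(1)}\mathbb EG(A)$. Dividing (3) by $\mathbb EG(A)$ completes the induction. ∎

### A.4 Local Polynomials

**Proof of Lemma 3.7.** We use a substitution principle. Suppose that on every box of side $\beta^{-O(1)}$, a function is within $2^{-\beta-1}$ of a polynomial of degree $\beta^{O(1)}$ and mass $2^{\beta^{O(1)}}$ in locally polynomial functions bounded by $2^{\beta^{O(1)}}$. Then it is locally polynomial. Indeed, we may substitute approximants of the inner functions at a sufficiently large precision $\beta'=\beta^{O(1)}$.

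We again use induction on height. Assume the claim for the children of $v$. The sum $S_v$ has at most $n$ terms, so it is locally polynomial.

*The product $\Pi_v(t)$.* Put $y_c=1-L_c(t)\in[0,1]$. For every $t\ge0$, the function $1-e^{-t\cdot z}+1/n$ is $\ell$-regular. A step from $z_i\ge1$ multiplies it by at most $1+1/z_i$, by concavity of $1-e^{-x}$, and a step from zero multiplies it by at most $n+1$.

By Lemma 3.6, each $y_c+1/n$ varies by a factor at most $2$ on a box of side $\ell^{-O(1)}$. There are two cases.

- If $\sum_cy_c\ge2\beta+4$ at the center, then $\sum_cy_c\ge\beta+1$ throughout the box. Hence $\Pi_v(t)\le2^{-\beta-1}$, and the zero polynomial suffices.
- Otherwise $\sum_cy_c\le9\beta$ throughout the box. Expand $\prod_c(1-y_c)$ and keep the terms of degree less than $D=\lceil50\beta\rceil$. By the Bonferroni inequalities the error is at most $(9\beta)^D/D!\le2^{-\beta-1}$. The mass is at most $(n+1)^D$.

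The substitution principle shows that $\Pi_v(t)$ is locally polynomial.

*The summary of $v$.* Let $\lambda_v=\sum_s\lambda(s)$ and

$$Y(t)=\sum_s\frac{\lambda(s)}{\lambda_v}\,\bar{\mathbb E}F_{s,t}(A_v).$$

By Lemma 3.5, $Y(t)$ is within $2^{-\beta-1}$ of a combination of products $F_{s,t}(y)\Pi_v(t')$ whose coefficients have total absolute value $2^{O(\beta)}$. For fixed $y$, the value $F_{s,t}(y)$ is a constant in $[0,1]$ times the exponential of a linear form in $\theta$ with coefficients $O(\ell)$. Taylor expansion shows that it is locally polynomial. Hence so is $Y(t)$.

By (1),

$$L_v(t)=\frac{Y(t)}{Y(0)},\qquad \ln Z_v=\ln\lambda_v+S_v+\ln Y(0).$$

We have $n^{-O(1)}\le Y(0)\le n^{O(1)}$. By (2), on a box of side $\ell^{-O(1)}$ the ratio of $Y(0)$ to its value at the center lies in $[1/2,3/2]$. Truncating the series for the reciprocal and the logarithm after $O(\beta)$ terms therefore gives the required accuracy, with mass $2^{O(\beta\ell)}$. A last substitution finishes the proof. ∎

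### A.5 Upper Bound

**Proof of Theorem 3.1.** We choose precisions from the root down. Summaries at depth $j$ will have additive error at most $2^{-b_j}$ on a frequency set $\mathcal T_j$. Start with $b_0=b+\lceil\ell\rceil+3$ and $\mathcal T_0=\{0\}$.

*(a)* All terms of (1) are nonnegative, and

$$0\le\bar{\mathbb E}F_{s,t}\le\bar{\mathbb E}F_{s,0},\qquad \bar{\mathbb E}F_{s,0}\ge n^{-O(1)}.$$

To compute a summary at depth $j$, it thus suffices to know $S_v$ and these expectations within $2^{-C_1b_j}$, for a constant $C_1$. We factor out the largest $\lambda(s)e^{S_v}$ and keep its logarithm, so no long numbers arise.

By Lemma 3.5, the expectations can be computed to this accuracy from the values of $\Pi_v$ on a set $\mathcal T_{j+1}$ of $b_j^{O(1)}$ frequencies, each known within $2^{-C_2b_j}$. This set does not depend on the database.

Clip each computed $L_c(t)$ to $[2^{-b_{j+1}},1]$, and round its logarithm to $b_{j+1}$ binary places. The parent keeps the exact sum of these rounded logarithms, and likewise of the rounded values $\ln Z_c$. For numbers in $[0,1]$, the error of a product is at most the sum of the errors. Both aggregates thus have error $O(n2^{-b_{j+1}})$, and a suitable $b_{j+1}=O(b_j)$ suffices.

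The depth is constant, so each node has $b^{O(1)}$ bits of data, and its summary is computed in $b^{O(1)}$ time.

Summaries are kept for all truth values of the possible tuples at ancestors, whether or not those tuples are stored. A tuple update therefore affects only one path to the root. Old contributions are subtracted exactly, so errors do not accumulate over time. Balanced search trees locate the nodes, and initialization inserts the tuples one at a time.

The root supplies $\ln Z$. For a query tuple $\tau$, temporarily make it true evidence, obtaining the partition function $Z'$. Then $\Pr[\tau]=\lambda_\tau Z'/Z$, which gives the stated relative error.

*(b)* Apply Lemma 3.7 at depth $j$ with $\beta=C_3b_j$. Divide the parameter range into $b^{O(1)}$ boxes of the required side, and place a Chebyshev grid of the required degree in each. Keep the aggregates of $v$ at all grid points. Each child supplies its summary at those points, with its own entries set to their stored values.

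Interpolation multiplies the approximation error and the error in the stored values by at most $b^{O(1)}$. For large enough $C_3$ and $b_{j+1}=O(b_j)$, we therefore recover the aggregates at any $\theta$ with the accuracy required in (a). In particular, we can compute the summary of $v$ at its parent's grid points.

Neither the aggregates of $v$ nor any table below $v$ uses the stored value of an entry at $v$. Changing that entry affects only the path from $v$ to the root. ∎

**Proof of Corollary 3.8.** Maintain one database with the labelled tuples fixed to their labels and one with them free. Up to a term independent of $\theta$, the log-likelihood is the difference of the two values of $\ln Z$.

Scalar weights lie at the root. By Lemma 3.7 and Theorem 3.1(b), $b^{O(1)}$ evaluations give rational polynomials within $\varepsilon/4$ of this difference on $b^{O(1)}$ boxes covering $[-B,B]^k$. Their degrees and coefficient lengths are $b^{O(1)}$.

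Feasibility of polynomial inequalities in a fixed number of real variables is decidable in time polynomial in their number, degree and bit length [19]. Bisection on the value, and then on the coordinates, maximizes each polynomial on its box to within $\varepsilon/4$. Return the best point found. ∎

### A.6 Lower Bound

**Proof of Theorem 3.2.** Exchanging the two variables of a pair preserves links. An inversion therefore gives a sequence of linked pairs

$$(r_1,x_1,y_1),\ \dots,\ (r_p,x_p,y_p)$$

in which an atom of $r_1$ contains $x_1$ but not $y_1$, and an atom of $r_p$ contains $y_p$ but not $x_p$.

*Step 1: patterns.* A *pattern* is a tuple or weight entry over three constants $\mathsf x,\mathsf y,*$. Let $h_l$ be the grounding of $r_l$ that sends $x_l$ to $\mathsf x$, $y_l$ to $\mathsf y$, and all other variables to $*$. No atom repeats a variable, so $h_l$ and $h_{l+1}$ send their linking atoms to the same tuple.

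Let $\pi_x$ and $\pi_y$ be the images of the two end atoms. Then $\pi_x$ contains $\mathsf x$ but not $\mathsf y$, and $\pi_y$ contains $\mathsf y$ but not $\mathsf x$. Let $\pi_{xy}$ be the image under $h_1$ of a tuple atom containing both $x_1$ and $y_1$.

Join two tuple patterns if they occur in a common grounding over the three constants, with the head included. Let $\Gamma$ be the connected component containing the tuples of $h_1,\dots,h_p$. Every grounding whose body lies in $\Gamma$ has its head in $\Gamma$. Let $E^*$ be the energy of the world $\Gamma$ when all weights equal $1$.

*Step 2: the database.* For $1\le i,j\le m$, let $\pi[i,j]$ be the pattern $\pi$ with $\mathsf x,\mathsf y$ replaced by $\mathsf x_i,\mathsf y_j$. For $\pi\in\Gamma$, store $\pi[i,j]$ as a query tuple with odds $\lambda_\pi$. For a weight pattern $\pi$, give $\pi[i,j]$ the value $w>0$. Make three exceptions:

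- omit $\pi_{xy}[i,j]$ if $\mathbf M_{ij}=0$;
- omit $\pi_x[i,j]$, which depends only on $i$, if $\mathbf u_i=0$;
- omit $\pi_y[i,j]$, which depends only on $j$, if $\mathbf v_j=0$.

We may take $n=\Theta(m^2)$, and a new pair $(\mathbf u,\mathbf v)$ requires $O(m)$ updates. Write the energy of a world as $wE(I)$.

*Step 3: one coefficient of $\ln Z$.* Call a set of stored tuples *colorful* if it contains exactly one tuple of each pattern in $\Gamma$. As a polynomial in the odds, $Z$ has constant term $1$. The coefficient of $\prod_{\pi\in\Gamma}\lambda_\pi$ in $\ln Z$ is therefore

$$f(w)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\sum_{(I_1,\dots,I_k)}\exp\Big(w\sum_lE(I_l)\Big),\tag{8}$$

where the inner sum runs over ordered partitions of colorful sets into nonempty parts.

These sets have constant size. So the exponents $\sum_lE(I_l)$ lie in a finite set $\mathcal E$ that contains $E^*$ and depends only on the program. We may write

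$$f(w)=\sum_{a\in\mathcal E}C_ae^{wa},\qquad |C_a|\le m^{O(1)}.$$

We claim that $C_{E^*}$ is a nonnegative integer, and is positive exactly when $\mathbf u^\top\mathbf M\mathbf v=1$.

Fix a partition in (8). Call a grounding *good* if its body and head lie in one part and its weight entry is present. Only good groundings contribute positive energy.

Erasing indices maps good groundings injectively to groundings inside $\Gamma$, since a grounding is determined by its body tuples. For a ratio rule, good groundings whose heads have the same pattern have the same head, so they belong to one factor in one part. Both semantics are strictly increasing. Hence $\sum_lE(I_l)\le E^*$, and equality requires every grounding inside $\Gamma$ to be the image of a good grounding.

Suppose equality holds. Since $\Gamma$ is connected, $k=1$, so this term has coefficient $+1$ in (8). Moreover, $h_1,\dots,h_p$ have good lifts. Consecutive lifts share a tuple containing both indices, so they all use the same $i$ and $j$. Thus $\pi_x[i,j]$, $\pi_{xy}[i,j]$ and $\pi_y[i,j]$ are present, which means $\mathbf u_i=\mathbf M_{ij}=\mathbf v_j=1$.

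Conversely, if these three bits are $1$, then $\{\pi[i,j]:\pi\in\Gamma\}$ is a colorful copy of $\Gamma$ with all its weights present. Its exponent is $E^*$. This proves the claim.

*Step 4: extracting the coefficient.* Choose $\omega=m^{-O(1)}$ so small that for $w\le|\mathcal E|\omega$, we have $w\le1$ and every world has energy in $[-1,1]$. The values

$$f(\omega),\ f(2\omega),\ \dots,\ f(|\mathcal E|\omega)$$

determine the $C_a$ through a Vandermonde system of constant size. Its nodes $e^{\omega a}$ are close to $1$ and separated by $\Omega(\omega)$, so its inverse has entries $m^{O(1)}$. Knowing these values to a suitable inverse-polynomial error therefore determines the integer $C_{E^*}$. Arithmetic with $O(\log m)$ bits suffices.

Put $\varrho=1/(10n)$. For complex odds of modulus at most $\varrho$,

$$|Z-1|\le e\big((1+\varrho)^n-1\big)<\tfrac12.$$

So $\ln Z$ is holomorphic and bounded by $1$ there, and each Taylor coefficient of degree $D$ has modulus at most $\varrho^{-D}$.

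For $U\subseteq\Gamma$, let $Z_U$ be the partition function when the patterns in $U$ have odds $\lambda$ and all other tuples are omitted. An alternating sum over $U$ cancels every monomial that misses a pattern. For $\lambda\le\varrho/2$, this gives

$$\lambda^{-|\Gamma|}\sum_{U\subseteq\Gamma}(-1)^{|\Gamma\setminus U|}\ln Z_U=f(w)+O\big(\lambda\varrho^{-|\Gamma|-1}\big).$$

Choose $\lambda=m^{-O(1)}$ small enough, and then the constant $c$ large enough. Estimates of all the $\ln Z_U$ within $n^{-c}$ now determine $C_{E^*}$.

We run one data structure for each of the constantly many choices of $(U,w)$. The $m$ rounds use $O(m^2)$ operations in total, and take time $O(m^2n^{1/2-\gamma})=O(m^{3-2\gamma})$, apart from polylogarithmic factors. For randomized structures, medians of $O(\log m)$ independent copies control the failure probability. This contradicts OMv.

*Step 5: scalar weights.* A scalar weight atom has no variables, so $\pi_x$ and $\pi_y$ are tuples and the weights never change.

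Start with no tuples, so that $\ln Z=0$. Inserting a query tuple $\tau$ raises $\ln Z$ by $-\ln(1-\Pr[\tau])$, with the marginal taken after the insertion. A deletion lowers it by the same expression, with the marginal taken before the deletion. Here $\Pr[\tau]\le e^2\lambda\le1/2$, so an additive error in the marginal causes an error of the same order in $\ln Z$.

There are $O(m^2)$ updates in all. After increasing $c$, one marginal query per update thus tracks $\ln Z$ to the accuracy required in Step 4. ∎

Corollary 3.3 follows by combining Theorems 3.1 and 3.2, since $b=O(\log n)$ when $\varepsilon=n^{-c}$.
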